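# How narrow can SIMEX confidence bands be in nonparametric errors-in-variables regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simulation–extrapolation (SIMEX) is a popular correction for measurement error because it needs only methods designed for error-free data. Delaigle, Hall and Jamshidi (2015) described a SIMEX confidence band for a regression mean, obtained by repeatedly adding independent copies of the error to the covariate, but noted that its coverage is incorrect. We determine how far this band can be improved when the extrapolant and the number of noise levels are unrestricted. The regression mean has $k\ge2$ bounded derivatives and the design density has $k+1$. The error is either normal, or symmetric and ordinary smooth of order $\beta>1$ with a regular characteristic function. Among rules that turn correct input intervals at a point into a correct output interval, the best worst-case width from inputs of width $n^{-a}$ has exact order $(\log n)^{-2k/\beta}$ for ordinary smooth errors and $(\log\log n)^{-k/2}$ for normal errors. The same limits hold for all honest intervals computed from the SIMEX kernel estimates, provided that the response errors are normal, a common bandwidth is used, and the number of simulated datasets is at most a small power of $n$. If fractions of the error can be added, the optimal width is $(\log n)^{-k/2}$ for normal errors. For ordinary smooth errors it is then polynomial, with an exponent given by a ratio of elliptic integrals.

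**Key words:** Analytic continuation, confidence interval, deconvolution, harmonic measure, measurement error, minimax lower bound, modulus of continuity, SIMEX methods.

**Short title:** Width of SIMEX bands

## 1 Introduction

The SIMEX method of Cook and Stefanski (1994) adds noise to contaminated data, records the effect on a standard estimator, and extrapolates that effect back to zero noise. Delaigle et al. (2015) used it to tune their bootstrap confidence band for a nonparametric regression mean. In their Remark 2 they also considered building the whole band by SIMEX: compute standard bands when the covariate carries one, two and three independent errors, and extrapolate them. This avoids both deconvolution and the bootstrap. They set the idea aside because its coverage is not asymptotically correct. In this paper we ask whether more levels and a better extrapolant can repair it, and at what cost in width.

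Existing theory does not answer this question. Carroll et al. (1999), Staudenmayer and Ruppert (2004) and Song et al. (2021) studied nonparametric regression by extrapolation, using approximate extrapolants of a given form. Spicker et al. (2021) added whole copies of the error, and proved consistency when the extrapolant has a known parametric form. Kato and Sasaki (2019) constructed valid simultaneous bands, but by deconvolution. We know of no earlier sharp bound on SIMEX bands that applies to all extrapolants.

The answer turns out to depend on whether the noise is added in whole copies or in arbitrary fractions. The table shows the optimal worst-case width from input intervals of width $n^{-a}$, for the valid rules defined in Section 2.2 and under the conditions of Appendix A. The last column is the rate of the deconvolution estimator of Fan and Truong (1993), and $\theta$ is defined at (3.2).

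| Error | Integer levels | Real levels | Deconvolution |
|---|---|---|---|
| Ordinary smooth | $(\log n)^{-2k/\beta}$ | $n^{-a\theta+o(1)}$ | $n^{-k/(2k+2\beta+1)}$ |
| Normal | $(\log\log n)^{-k/2}$ | $(\log n)^{-k/2}$ | $(\log n)^{-k/2}$ |

Several of our tools are classical. Measuring the length of confidence intervals by a modulus of continuity follows Donoho (1994) and Low (1997). Logarithmic stability is known for moment problems (Talenti, 1987), and power laws are known for analytic continuation (Trefethen, 2020). In particular, Brown and Grabovsky (2024) obtained an arcsine exponent for extrapolating completely monotone functions, and our exponent for an unbounded range of levels has the same origin. Contour integrals of Blaschke products come from the theory of Müntz polynomials (Newman, 1976; Borwein and Erdélyi, 1995). The additional difficulties here are that a SIMEX curve is a ratio of two unknown transforms, that smoothness is imposed in the covariate and not in the noise level, and that estimates at different levels share the same data.

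Our contributions are as follows. (1) For integer levels we find the exact order of the optimal width, jointly in the number of levels and the input accuracy; see Section 3.1. (2) For real levels we find the exact exponent for ordinary smooth errors and the exact order for normal errors; see Section 3.2. (3) For normal response errors and a limited number of simulations, we show that the integer-level limits also bind procedures that exploit the joint distribution of the SIMEX estimates; see Section 3.3. Proofs are in Appendix B.

## 2 Model and outline of methodology

### 2.1 Model and SIMEX curves

We observe $n$ independent copies of $(W,Y)$, where

$$W=X+U,\qquad Y=g(X)+V. \tag{2.1}$$

Here $X$, $U$ and $V$ are independent, $X$ has density $f$, $E(V)=0$, and the characteristic function $\phi$ of $U$ is known. We seek a confidence interval for $g(x)$ at a fixed point $x$. Varying $x$ gives a pointwise band.

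Let $U_\lambda$ have characteristic function $\phi^\lambda$ and be independent of $(X,V)$. The regression curve at *level* $\lambda$ is

$$g_\lambda(x)=E(Y\mid X+U_\lambda=x)=\frac{E\{(gf)(x-U_\lambda)\}}{E\{f(x-U_\lambda)\}}. \tag{2.2}$$

The target is at level 0 and the data are at level 1. Adding $j-1$ copies of $U$ to $W$ gives data at level $j$. Thus $g_1,g_2,g_3$ are the curves $g^+,g^{++},g^{+++}$ of Delaigle et al. (2015). If $U$ is infinitely divisible, every real level $\lambda\ge1$ is available, as in Cook and Stefanski (1994) for normal errors and Koul and Song (2014) for Laplace errors.

Our assumptions are stated in full in Appendix A. Condition A requires $U$ to be symmetric and ordinary smooth of order $\beta>1$, with derivative bounds on $\log\phi$ (case A1), or normal (case A2). It covers all the error distributions in the simulations of Delaigle et al. (2015). Condition B defines a class $\mathcal C$ of pairs $(f,g)$ by bounding $k+1$ derivatives of $f$ and $k$ derivatives of $g$, and bounding $f(x)$ below. Condition C, used only for lower bounds, asks that $g$ be interior to the class and that $f$ have polynomial tails.

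### 2.2 Extrapolating confidence bands

Let $\Lambda$ be a set of available levels. An *extrapolation rule* maps a family of intervals $(\mathcal J_\lambda)_{\lambda\in\Lambda}$ to an interval. We call it *valid* if its output contains $g(x)$ whenever $(f,g)\in\mathcal C$ and $g_\lambda(x)\in\mathcal J_\lambda$ for all $\lambda\in\Lambda$. A valid rule inherits the joint coverage of its inputs, however they were computed. No linearity or parametric form is imposed.

The shortest valid rule returns the convex hull of

$$\{g(x):\ (f,g)\in\mathcal C,\ g_\lambda(x)\in\mathcal J_\lambda\text{ for all }\lambda\in\Lambda\}. \tag{2.3}$$

Its worst-case length, over inputs of length at most $\varepsilon$, is exactly

$$\omega(\Lambda,\varepsilon)=\sup\Big\{|g(x)-\tilde g(x)|:\ (f,g),(\tilde f,\tilde g)\in\mathcal C,\ \sup_{\lambda\in\Lambda}|g_\lambda(x)-\tilde g_\lambda(x)|\le\varepsilon\Big\}. \tag{2.4}$$

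Let $\omega_{f,g}(\Lambda,\varepsilon)$ be the same supremum with $(f,g)$ fixed and $\tilde f=f$. If every $\mathcal J_\lambda$ contains $[g_\lambda(x)-\varepsilon,g_\lambda(x)+\varepsilon]$, then every valid rule returns an interval of length at least $\omega_{f,g}(\Lambda,\varepsilon)$. This remains true if the rule is told $f$.

## 3 Theoretical properties

Below, $c$ and $C$ are positive constants that do not depend on $m$, $\varepsilon$ or $n$. Constants in lower bounds may depend on $(f,g)$.

### 3.1 Integer levels

Let $\Lambda_m$ be the set of positive integers not exceeding $m$. For $M\ge2$ put

$$r(M)=M^{-2k/\beta}\ \text{ in case (A1)},\qquad r(M)=(\log M)^{-k/2}\ \text{ in case (A2)}. \tag{3.1}$$

**Theorem 3.1.** *Assume Conditions A and B, and let $(f,g)$ satisfy Condition C. Let $2\le m\le\infty$, $0<\varepsilon\le1/10$ and $M=\min\{m,\log(1/\varepsilon)\}$. Then*

$$c\,r(M)\le\omega_{f,g}(\Lambda_m,\varepsilon)\le\omega(\Lambda_m,\varepsilon)\le C\,r(M).$$

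The upper bound shows that the SIMEX band of Delaigle et al. (2015) can be made valid, with width tending to zero. The lower bound shows the cost. If $\varepsilon=n^{-a}$, then however large $a$ is, levels beyond the first $\log n$ do not improve the order of the width. For Laplace errors and $k=2$ the best width is of order $(\log n)^{-2}$, whereas their bootstrap band has width of order $n^{-2/9}$.

### 3.2 Real levels

Now take $\Lambda=[1,b]$, where $1<b\le\infty$ and $b=\infty$ means all levels $\lambda\ge1$. In case (A1) define

$$\theta=\frac{\Theta\{k/(k+\beta)\}}{\Theta(1)},\qquad \Theta(w)=\int_0^w\frac{dv}{\sqrt{(1-v^2)(1-\kappa^2v^2)}},\qquad \kappa=\frac{k+\beta}{k+b\beta}. \tag{3.2}$$

When $b=\infty$ this reduces to $\theta=(2/\pi)\arcsin\{k/(k+\beta)\}$.

**Theorem 3.2.** *Assume Conditions A and B, let $U$ be infinitely divisible, and let $(f,g)$ satisfy Condition C. Let $\Lambda=[1,b]$, $0<\varepsilon\le1/10$ and $L=\log(1/\varepsilon)$. Then, with constants depending on $b$,*

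$$c\,\varepsilon^\theta/L\le\omega_{f,g}(\Lambda,\varepsilon)\le\omega(\Lambda,\varepsilon)\le C\,\varepsilon^\theta L\quad\text{in case (A1)},$$

$$c\,L^{-k/2}\le\omega_{f,g}(\Lambda,\varepsilon)\le\omega(\Lambda,\varepsilon)\le C\,L^{-k/2}\quad\text{in case (A2)}.$$

*If $b<\infty$, the upper bounds also hold for a subset of $\Lambda$ with at most $CL$ elements.*

For normal errors, real levels therefore recover the deconvolution rate. For ordinary smooth errors they do not, even with root-$n$ inputs.

**Corollary 3.1.** *In case (A1) of Theorem 3.2, every valid rule has worst-case length at least $c\,n^{-\theta/2}/\log n$ over inputs of length $n^{-1/2}$. Moreover, $\theta/2<k/(2k+2\beta+1)$ for every $b$.*

For Laplace errors and $k=2$ we have $\theta=1/3$ when $b=\infty$. The limit is then $n^{-1/6}$ up to logarithms, compared with $n^{-2/9}$ for deconvolution. The customary range $b=3$ gives $\theta\approx0.314$, so little is gained by adding more noise than is usual in practice.

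### 3.3 Intervals computed from the SIMEX estimates

A valid rule uses only the coverage of its inputs. One might hope to do better by exploiting the joint distribution of the estimation errors. We next show that, for integer levels and a limited number of simulations, this does not improve the rate.

Starting from the data, add independent copies of $U$ successively up to level $m\ge2$, and repeat this simulation independently $S$ times. This gives $J=1+(m-1)S$ datasets $\{(W_{ei},Y_i)\}_{i\le n}$, indexed by $e$. Let $K$ be a bounded symmetric density supported on $[-1,1]$, let $h$ be a nonrandom bandwidth, and put $Z_{ei}=(W_{ei}-x)/h$.

The *SIMEX output at $x$* consists of all the $Z_{ei}$ lying in $[-1,1]$, with their labels, and the sums

$$\sum_iK(Z_{ei})Y_i,\qquad \sum_iZ_{ei}K(Z_{ei})Y_i,\qquad 1\le e\le J. \tag{3.3}$$

It determines the local constant and local linear estimates at $x$ from every dataset, together with their weights. We allow $m$, $S$ and $h$ to depend on $n$.

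**Theorem 3.3.** *Assume Conditions A and B, and let $V\sim N(0,\sigma^2)$ with $\sigma>0$ known. Suppose that $n^{\eta-1}\le h\le n^{-\eta}$ for some $\eta\in(0,1/2]$, and put $r_n=r\{\min(m,\log n)\}$.*

*(i) There is an interval, computed from the SIMEX output at $x$, whose length is at most $Cr_n$ and whose coverage tends to 1 uniformly over $\mathcal C$.*

*(ii) Let $mS\le n^{\eta/4}$ and $\alpha<1/2$, and let $(f,0)$ satisfy Condition C. Suppose that an interval $\mathrm{CI}_n$, computed from the SIMEX output at $x$, has coverage at least $1-\alpha-o(1)$ uniformly over $\{g:(f,g)\in\mathcal C\}$. Then*

$$\liminf_{n\to\infty}\ \sup_{g:\,(f,g)\in\mathcal C}P\{\mathrm{length}(\mathrm{CI}_n)\ge c\,r_n\}\ge1-2\alpha.$$

**Remark 1.** The proof of (i) applies equally to the $O(\log n)$ real levels supplied by Theorem 3.2. It gives intervals with coverage tending to 1 uniformly over $\mathcal C$. Their length is polynomially small in case (A1), and is $O\{(\log n)^{-k/2}\}$ in case (A2).

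**Remark 2.** All our lower bounds concern extrapolation in the noise level at a fixed $x$. They do not affect the use of SIMEX to choose a bandwidth for a deconvolution estimator. Part (ii) remains true if the procedure is also given the conditional variances $\mathrm{var}(Y\mid X+U_j=x)$. It does not cover level-dependent bandwidths, residual-based variance estimates, or exact averaging over the simulated errors. Intervals obtained in those ways are still subject to Theorems 3.1 and 3.2 when they are passed to a valid rule.

## A Conditions

Write $\|a\|_q=\max_{0\le l\le q}\sup_u|a^{(l)}(u)|$.

**Condition A.** One of the following holds.

- (A1) The function $\phi$ is real, positive and infinitely differentiable, and $\phi(t)\asymp(1+|t|)^{-\beta}$ for some $\beta>1$. For some $t_0\ge1$, the function $s=-\log\phi$ satisfies $s'(t)\ge c/t$ and $|s^{(i)}(t)|\le C_it^{-i}$ for all $t\ge t_0$ and $i\ge1$.
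- (A2) $U$ is normal with zero mean and positive variance.

The infinitely divisible laws with $\phi(t)=(1+\sigma_U^2t^2)^{-\beta/2}$, $\beta>1$, satisfy (A1). They include the Laplace law and its convolution with itself.

**Condition B.** For an integer $k\ge2$ and a constant $B$, the class $\mathcal C$ consists of all $(f,g)$ such that $f$ is a density, $\|f\|_{k+1}\le B$, $f(x)\ge1/B$ and $\|g\|_k\le B$.

**Condition C.** The pair $(f,g)$ is in $\mathcal C$, $\|g\|_k<B$ and $f>0$. For some integer $p$, $|(1/f)^{(l)}(u)|\le C(1+|u|)^p$ for $0\le l\le k$ and all $u$.

Any Student $t$ density and any $g$ with $\|g\|_k<\infty$ satisfy Condition C when $B$ is large enough.

## B Proofs

### B.1 Preliminaries

Take $x=0$. In case (A1) put $\rho=k/\beta$. In case (A2) the variance affects only constants, and we take $\phi(t)=e^{-t^2}$. Write $T_\lambda a=E\,a(-U_\lambda)$, so that $T_0a=a(0)$ and $g_\lambda(0)=T_\lambda(gf)/T_\lambda f$.

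Let $a$ be $f$ or $gf$, and put $\hat a(t)=\int e^{itu}a(u)\,du$. Plancherel's identity for difference quotients gives $\int t^2|\hat a|^2\le2\pi\sup|a''|\int|a|$. Hence, uniformly over $\mathcal C$,

$$\int|\hat a|\le C,\qquad T_\lambda a=\frac1{2\pi}\int\phi(t)^\lambda\,\hat a(t)\,dt. \tag{B.1}$$

Next, $f(u)\ge B^{-1}(1-B^2|u|)_+$, and this triangular function has a nonnegative Fourier transform. Also $\phi>0$, and $\phi(t)^\lambda\ge1/2$ for $|t|\le c\lambda^{-1/2}$. Fourier inversion for the triangular function therefore gives

$$c\lambda^{-1/2}\le T_\lambda f\le B\qquad(\lambda\ge1). \tag{B.2}$$

### B.2 Lower bounds in Theorem 3.1

For a smooth function $\psi$ on $(0,\infty)$ that vanishes near 0, define

$$d_\psi(u)=\int_0^\infty\cos(tu)\psi(t)\,dt,\qquad \|\psi\|_*=\sum_{i=0}^p\int_0^\infty(1+t)^k|\psi^{(i)}(t)|\,dt.$$

Integration by parts gives $(1+|u|)^p|d_\psi^{(l)}(u)|\le C\|\psi\|_*$ for $l\le k$. Thus, under Condition C,

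$$\|d_\psi/f\|_k\le C\|\psi\|_*. \tag{B.3}$$

The next lemma converts Laplace transforms into perturbations of $g$.

**Lemma B.1.** *Let $\mu$ be a finite signed measure on $[0,\infty)$, put $\mathcal L\mu(\lambda)=\int e^{-\lambda v}\mu(dv)$, and let $R\ge1$. In case (A1), put $\tau=2$ and suppose that $\int e^{\rho v}|\mu|(dv)\le R$. In case (A2), suppose that $\mu$ is supported on $[0,\tau]$, where $\tau\ge2$, and that $\tau^{k/2}|\mu|([0,\tau])\le R$. Then there is a $\psi$ such that*

$$\|\psi\|_*\le CR,\qquad d_\psi(0)=\mathcal L\mu(0),\qquad |T_\lambda d_\psi|\le e^{-\tau\lambda}|\mathcal L\mu(\lambda)|. \tag{B.4}$$

*If also $e^{-(\tau-1)\lambda}|\mathcal L\mu(\lambda)|\le2\varepsilon$ on $\Lambda$, then $\omega_{f,g}(\Lambda,\varepsilon)\ge c|\mathcal L\mu(0)|/R$ for every $(f,g)$ satisfying Condition C.*

*Proof.* In case (A1), let $\zeta$ be a fixed smooth density with compact support to the right of $\max\{2,s(t_0)\}$. In case (A2), put $s(t)=t^2$, $t_0=0$ and $\zeta(v)=\zeta_1(v/\tau)/\tau$, where $\zeta_1$ is a fixed smooth density supported on $[1,2]$. Define

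$$\psi_v(t)=\zeta\{s(t)-v\}\,s'(t)\,1\{t>t_0\},\qquad\psi=\int\psi_v\,\mu(dv).$$

A change of variable gives

$$T_\lambda d_\psi=\int\phi^\lambda\psi=\mathcal L\mu(\lambda)\int e^{-\lambda v}\zeta(v)\,dv,$$

which proves the last two parts of (B.4).

In case (A1), $\psi_v$ is supported where $t\asymp e^{v/\beta}$. In case (A2), it is supported where $\tau\le t^2\le3\tau$. In both cases $|\psi_v^{(i)}(t)|\le C_it^{-1-i}$. Hence $\|\psi_v\|_*$ is at most $Ce^{\rho v}$ or $C\tau^{k/2}$, respectively, which proves the first part.

Finally put $\tilde g=g+c_1d_\psi/(Rf)$. By (B.3), $(f,\tilde g)\in\mathcal C$ when $c_1$ is small. By (B.2), for $\lambda\in\Lambda$ and small $c_1$,

$$|\tilde g_\lambda(0)-g_\lambda(0)|=\frac{c_1|T_\lambda d_\psi|}{R\,T_\lambda f}\le Cc_1\lambda^{1/2}e^{-\lambda}\varepsilon\le\varepsilon.$$

Since $|\tilde g(0)-g(0)|=c_1|\mathcal L\mu(0)|/R$, the lemma follows. ∎

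Now put $N=\min\{m,\lceil\log(1/\varepsilon)\rceil\}$. Markov's inequality states that $\max_{[0,1]}|P'|\le2N^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $N$. It implies

$$|P(0)|\le2\max\{|P(z)|:\ 1/(4N^2)\le z\le1\}.$$

By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(0)$ is represented by a signed measure on $[1/(4N^2),1]$ of total variation at most 2. Let $\mu$ be its image under $v=-\log z$. Then $\mu$ is supported on $[0,\log(4N^2)]$, and

$$\mathcal L\mu(0)=1,\qquad\mathcal L\mu(j)=0\ \ (1\le j\le N),\qquad|\mathcal L\mu(j)|\le2\ \ (j>N). \tag{B.5}$$

If $N<j\le m$, then $e^{-j}\le\varepsilon$. Thus Lemma B.1 applies with $R=C/r(M)$, taking $\tau=\log(4N^2)$ in case (A2). This proves the lower bounds.

### B.3 Upper bounds in Theorem 3.1

Take two pairs as in (2.4). We remove the ratio by setting

$$F(\lambda)=T_\lambda(gf)\,T_\lambda\tilde f-T_\lambda(\tilde g\tilde f)\,T_\lambda f.$$

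Then

$$|F(\lambda)|\le B^2\varepsilon\ \ (\lambda\in\Lambda),\qquad|g(0)-\tilde g(0)|\le B^2|F(0)|. \tag{B.6}$$

For distinct levels $\lambda_1,\dots,\lambda_N\ge1$, put $\Pi(\lambda)=\prod_j(\lambda_j+\lambda)/(\lambda_j-\lambda)$. For $\gamma>0$,

$$|\Pi(-\gamma+iy)|=\prod_j\Big\{1-\frac{4\gamma\lambda_j}{(\lambda_j+\gamma)^2+y^2}\Big\}^{1/2}\le\exp\Big\{-2\gamma\sum_j\frac{\lambda_j}{(\lambda_j+\gamma)^2+y^2}\Big\}. \tag{B.7}$$

We shall choose a damping factor $Q$, analytic on $\mathrm{Re}\,\lambda\ge-\gamma$, with $Q(0)=1$, $0<Q(\lambda_j)\le1$ and $Q(\lambda)=O(|\lambda|^{-4})$. If $\Phi$ is analytic and $O(1+|\lambda|^2)$ on that half-plane, the residue theorem gives

$$\mathcal E\Phi:=\Phi(0)+\sum_jw_j\Phi(\lambda_j)=-\frac1{2\pi i}\int_{\mathrm{Re}\,\lambda=-\gamma}\Phi(\lambda)\Pi(\lambda)Q(\lambda)\frac{d\lambda}\lambda, \tag{B.8}$$

where

$$w_j=-2Q(\lambda_j)\prod_{l\ne j}\frac{\lambda_l+\lambda_j}{\lambda_l-\lambda_j}. \tag{B.9}$$

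When $\lambda_j=j$ we have $|w_j|\le\binom Nj\binom{N+j}j$, so $\sum_j|w_j|\le8^N$.

Let $\chi_0$ be smooth and even, equal to 1 on $[-1,1]$ and supported on $[-2,2]$. For $l\ge1$ put $\chi_l(t)=\chi_0(2^{-l}t)-\chi_0(2^{1-l}t)$.

**Lemma B.2.** *Assume (A1), and let $(a,q)$ be $(gf,k)$ or $(f,k+1)$. Then $T_\lambda a=\sum_{l\ge0}A_l(\lambda)$, where each $A_l$ is entire and, for $0\le\gamma\le\rho+1$,*

$$|A_l(\lambda)|\le C(1+|\lambda|)\,2^{l(\beta\gamma-q)}\qquad(\mathrm{Re}\,\lambda\ge-\gamma).$$

*Proof.* Put $A_l(\lambda)=(2\pi)^{-1}\int\chi_l\phi^\lambda\hat a$. For $l\ge1$, let $H(t)=\chi_l(t)\phi(t)^\lambda(-it)^{-q}$ and $\check H(u)=(2\pi)^{-1}\int e^{itu}H(t)\,dt$. Integration by parts gives $A_l(\lambda)=\int a^{(q)}\check H$.

Since $H$ is supported on $|t|\le2^{l+1}$, rescaling, the Cauchy–Schwarz inequality and Plancherel's identity give

$$\int|\check H|\le C\big(\sup|H|+2^l\sup|H'|\big).$$

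On the support of $H$ we have $|t|\asymp2^l$, $|\phi^\lambda|\le\phi^{-\gamma}\le C2^{l\beta\gamma}$ and $|(\phi^\lambda)'|\le C|\lambda|2^{-l}|\phi^\lambda|$. This proves the bound. For $l=0$ the same argument applies without the factor $(-it)^{-q}$. ∎

In particular, $T_\lambda f$ extends analytically to $\mathrm{Re}\,\lambda>-\rho-1/\beta$. It is bounded by $C(1+|\lambda|)$ on $\mathrm{Re}\,\lambda\ge-\rho-1/(2\beta)$. Decomposing only the factors $T_\lambda(gf)$ and $T_\lambda(\tilde g\tilde f)$, we obtain $F=\sum_lF_l$ with

$$|F_l(\lambda)|\le C(1+|\lambda|)^2\,2^{l\beta(\gamma-\rho)}\qquad\big(\mathrm{Re}\,\lambda\ge-\gamma,\ \ 0\le\gamma\le\rho+1/(2\beta)\big). \tag{B.10}$$

**Lemma B.3.** *Assume (A1), and let $\lambda_j=j$ for $j\le N$. Take $Q(\lambda)=(1+\lambda/A)^{-A}$, where $A>2\rho+4$ is a fixed integer. Then $|\mathcal EF|\le CN^{-2\rho}$.*

*Proof.* Let $\gamma=\rho\pm1/(2\beta)$; both values are positive. With $v=1+\gamma+|y|$,

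$$\sum_{j=1}^N\frac j{(j+\gamma)^2+y^2}\ge\sum_{j=1}^N\Big\{\frac1{j+v}-\frac v{(j+v)^2}\Big\}\ge\log\frac N{1+v}-1.$$

By (B.7), $|\Pi(-\gamma+iy)|\le C\{(1+|y|)/N\}^{2\gamma}$. Since $A>2\gamma+2$, (B.8) and (B.10) give

$$|\mathcal EF_l|\le CN^{-2\gamma}2^{l\beta(\gamma-\rho)}=CN^{-2\rho}\big(2^lN^{-2/\beta}\big)^{\pm1/2}.$$

The weights $w_j$ do not depend on $\gamma$. We may therefore use the plus sign when $2^l\le N^{2/\beta}$ and the minus sign otherwise. Summing the two geometric series proves the lemma. ∎

**Lemma B.4.** *Assume (A2). For any distinct levels $\lambda_j\ge1$, put $D=\sum_j1/\lambda_j$, $A=2k+1$, $\tau=D/(10A)$ and $Q(\lambda)=\{(1-e^{-\tau\lambda})/(\tau\lambda)\}^A$. If $D$ exceeds a constant depending only on $k$, then $|\mathcal EF|\le CD^{-k/2}$.*

*Proof.* Put $t_1^2=D/80$. For each of the four functions $a$ in the definition of $F$, let $a^\circ$ have Fourier transform $\chi_0(t/t_1)\hat a(t)$. The corresponding kernel has vanishing moments, so Taylor's formula gives $\sup|a-a^\circ|\le CD^{-k/2}$. Let $F^\circ$ be $F$ with each $a$ replaced by $a^\circ$.

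*Low frequencies.* By (B.1), $F^\circ$ is entire, and $|F^\circ|\le Ce^{8\gamma t_1^2}=Ce^{\gamma D/10}$ on $\mathrm{Re}\,\lambda\ge-\gamma$. On the same half-plane,

$$|Q(\lambda)|\le e^{\gamma D/10}\min\{1,2/(\tau|\lambda|)\}^A.$$

Take $\gamma=5(k+1)D^{-1}\log D$, which is at most 1 for large $D$. By (B.7), $|\Pi(-\gamma+iy)|$ is at most $e^{-2\gamma D/5}$ for $|y|\le1$, and at most 1 for all $y$. Splitting the integral in (B.8) at $|y|=1$ gives

$$|\mathcal EF^\circ|\le C\gamma^{-1}e^{-\gamma D/5}+C\tau^{-A}e^{\gamma D/5}\le CD^{-k}.$$

*High frequencies.* For bounded $a$, the formula

$$T_\lambda a=(4\pi\lambda)^{-1/2}\int a(u)e^{-u^2/(4\lambda)}\,du$$

is analytic on $\mathrm{Re}\,\lambda>0$, and is bounded there by $(|\lambda|/\mathrm{Re}\,\lambda)^{1/2}\sup|a|$. Hence $\Delta=F-F^\circ$ satisfies

$$|\Delta(0)|\le CD^{-k/2},\qquad|\Delta(\lambda)|\le CD^{-k/2}|\lambda|/\mathrm{Re}\,\lambda.$$

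For large $D$ we have $\tau\ge2$, so the line $\mathrm{Re}\,\lambda=1/\tau$ separates 0 from the levels. On this line $|Q(\lambda)|\le\{2/(\tau|\lambda|)\}^A$, and

$$|\Pi(\lambda)|\le\prod_j\frac{\lambda_j+1/\tau}{\lambda_j-1/\tau}\le e^{4D/\tau}=e^{40A}.$$

The residue theorem, applied to $\Delta\Pi Q/\lambda$ to the right of the line, gives

$$\Big|\sum_jw_j\Delta(\lambda_j)\Big|\le CD^{-k/2}\int\tau(1+\tau^2y^2)^{-A/2}\,dy\le CD^{-k/2}.$$

Adding the bounds for $\mathcal EF^\circ$, $\Delta(0)$ and this sum proves the lemma. ∎

Since $\omega\le2B$, it suffices to prove the upper bounds in Theorem 3.1 for large $M$. Use the first $N=\min\{m,\lfloor\frac14\log(1/\varepsilon)\rfloor\}$ levels, for which $D\ge\log N$. Lemmas B.3 and B.4, with (B.6), give

$$|g(0)-\tilde g(0)|\le Cr(N)+C8^N\varepsilon\le Cr(M)+C\varepsilon^{2/5}\le Cr(M).$$

This completes the proof of Theorem 3.1. ∎

### B.4 Proofs of Theorem 3.2 and Corollary 3.1

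It suffices to consider large $L$.

*Normal errors.* For the lower bound, apply Lemma B.1 with $\mu$ the unit mass at 0, $\tau=1+L$ and $R=\tau^{k/2}$.

For the upper bound we may assume $b<\infty$. Take $\lambda_j=1+(b-1)j/N$ for $j\le N$, so that $D\ge N/b$. By (B.9),

$$\sum_j|w_j|\le2\Big(\frac{2bN}{b-1}\Big)^{N-1}\sum_j\frac1{(j-1)!\,(N-j)!}\le C^N.$$

Lemma B.4 gives $|F(0)|\le CN^{-k/2}+C^N\varepsilon$. Choose $N=\lfloor cL\rfloor$ with $c$ small.

*Ordinary smooth errors: a conformal map.* For $\gamma>0$, the map $w=(\lambda+\gamma)/(1+\gamma)$ sends $\mathrm{Re}\,\lambda>-\gamma$ to the right half-plane. It sends 0 to $w_*=\gamma/(1+\gamma)$, and $\Lambda$ to $[1,1/\kappa]$, where $\kappa=(1+\gamma)/(b+\gamma)$. Define $\Theta$ as in (3.2) with this $\kappa$, and put $\theta(\gamma)=\Theta(w_*)/\Theta(1)$. The function $\theta(\cdot)$ is smooth and $\theta(\rho)=\theta$, so

$$\varepsilon^{\theta(\rho\pm1/L)}\asymp\varepsilon^\theta. \tag{B.11}$$

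By the Schwarz–Christoffel formula, $\Theta$ maps the first quadrant conformally onto a rectangle of width $\Theta(1)$ and height $\Theta_1\ge\pi/2$, with $\Theta_1=\infty$ if $\kappa=0$. The sets $[0,1]$, $[1,1/\kappa]$, $[1/\kappa,\infty)$ and the positive imaginary axis go to the bottom, right, top and left sides, respectively.

By reflection, $\mathrm{Re}\,\Theta/\Theta(1)$ extends to a bounded harmonic function on the right half-plane minus $[1,1/\kappa]$. It equals 1 on this segment and 0 on the imaginary axis. The two-constants theorem (Ransford, 1995, Section 4.3) therefore shows that, for $\Phi$ bounded and analytic on $\mathrm{Re}\,\lambda>-\gamma$,

$$|\Phi(0)|\le\big(\sup\nolimits_\Lambda|\Phi|\big)^{\theta(\gamma)}\big(\sup|\Phi|\big)^{1-\theta(\gamma)}. \tag{B.12}$$

*Upper bound.* Take $\gamma=\rho-1/L$ and $\Phi(\lambda)=F(\lambda)/(\lambda+\rho+1)^2$. Summing (B.10) gives $\sup|\Phi|\le CL$, and (B.6) gives $\sup_\Lambda|\Phi|\le C\varepsilon\le C\varepsilon L$. By (B.11) and (B.12), $|F(0)|\le C\varepsilon^\theta L$.

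If $b<\infty$, then $F$ is analytic and uniformly bounded in a fixed complex neighbourhood of $[1,b]$. Interpolation at $N$ Chebyshev points of $[1,b]$ therefore has error at most $Ce^{-cN}$, and its Lebesgue constant is $O(\log N)$ (Trefethen, 2013, Chapters 8 and 15). With $N=\lceil CL\rceil$, the bound $|F|\le B^2\varepsilon$ at these points alone implies $\sup_\Lambda|F|\le C\varepsilon L$. This is all that was used above.

*Lower bound.* Take $\gamma=\rho+1/L$. If $\kappa=0$, put $N=L/\Theta(1)$. Otherwise let $N$ be the smallest integer multiple of $\pi/\Theta_1$ that is at least $L/\Theta(1)$. On the closed first quadrant define the function of Chebyshev–Zolotarev type

$$G(w)=e^{-N\Theta(1)}\cosh[N\{\Theta(1)-\Theta(w)\}].$$

The boundary correspondence and the choice of $N$ show that $G$ is real on the whole positive axis. By Schwarz reflection it is analytic on the right half-plane. Moreover,

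$$|G|\le1,\qquad|G|\le\varepsilon\ \text{ on }[1,1/\kappa],\qquad G(w_*)\ge\tfrac12e^{-N\Theta(w_*)}\ge c\,\varepsilon^\theta.$$

Put $H(\lambda)=G(w)/(\lambda+\gamma+1)^2$. Laplace inversion along $\mathrm{Re}\,\lambda=-\gamma$ shows that $H=\mathcal L\mu$, where $\mu$ has a real density on $[0,\infty)$ bounded in absolute value by

$$\frac{e^{-\gamma v}}{2\pi}\int\frac{dy}{1+y^2}=\frac{e^{-\gamma v}}2.$$

Thus $\int e^{\rho v}|\mu|(dv)\le L$, $|\mathcal L\mu|\le\varepsilon$ on $\Lambda$, and $\mathcal L\mu(0)\ge c\varepsilon^\theta$. Lemma B.1, with $R=L$, completes the proof of Theorem 3.2. ∎

The first assertion of Corollary 3.1 is now immediate. Since $\omega$ decreases as $\Lambda$ grows, Theorem 3.2 shows that $\theta$ is largest when $b=\infty$. Put $w=k/(k+\beta)$. The power series of the arcsine gives $\arcsin w\le w\{1+(\pi/2-1)w^2\}$. The polynomial $(3-w)\{1+(\pi/2-1)w^2\}$ is convex on $[0,1]$, with end values 3 and $\pi$. Hence, as $\beta>1$,

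$$\frac2\pi\arcsin w<\frac{2w}{3-w}\le\frac w{1+(1-w)/(2\beta)}=\frac{2k}{2k+2\beta+1}.\qquad∎$$

### B.5 Proof of Theorem 3.3

*Part (i).* Use the first $\min(m,\lfloor\log n\rfloor)$ levels of one simulation. At level $j$, the statistics $(nh)^{-1}\sum_iK(Z_{ei})Y_i$ and $(nh)^{-1}\sum_iK(Z_{ei})$ estimate $T_j(gf)$ and $T_jf$. Their biases are $O(h)$ and their variances are $O\{(nh)^{-1}\}$, uniformly in $j$ and over $\mathcal C$.

By Chebyshev's inequality, all these errors are at most $n^{-2\eta/5}$, except with probability $O(n^{-\eta/5}\log n)$. By (B.2), each ratio is then within $n^{-\eta/3}$ of $g_j(0)$ for large $n$. Apply rule (2.3) to the intervals of that half-width centred at the ratios. Theorem 3.1 bounds the length by $Cr_n$.

*Part (ii).* We construct two regression functions $\pm\delta$ with $\delta(0)\ge cr_n$, whose SIMEX outputs have total variation distance $o(1)$. Under $g=\delta$, the interval then contains both $\delta(0)$ and $-\delta(0)$ with probability at least $1-2\alpha-o(1)$, which proves (ii). The two models also have the same conditional variances, as claimed in Remark 2. Throughout we use

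$$m\le J,\qquad J^{7/2}\{h+(nh)^{-1}\}\to0. \tag{B.13}$$

*Step 1: the alternatives.* Let $\psi_0$ be the function given by Lemma B.1 for the measure in (B.5), with $\varepsilon=1/n$ and $R=C/r_n$. By construction $\int|\psi_0|\le2$, and $\psi_0$ is supported on $t\le(\log n)^C$ for large $n$.

On this support $1/\hat K(ht)=1+o(1)$, with bounded derivatives. Hence $\psi(t)=\psi_0(t)/\hat K(ht)$ satisfies $\|\psi\|_*\le CR$ and $d_\psi(0)=1+o(1)$. Put $\delta=c_1d_\psi/(Rf)$, with $c_1$ so small that $\|\delta\|_k\le\min(1,B)$. Then $\delta(0)\ge cr_n$.

Let $f_j(w)=Ef(w-U_j)$ be the density of the covariate at level $j$, and put

$$v_j(w)=E\{(\delta f)(w-U_j)\}=f_j(w)\,E\{\delta(X)\mid X+U_j=w\}.$$

The function $v_j$ is even. By (B.4) and (B.5), uniformly in $j\le m$,

$$\int K(z)v_j(hz)\,dz=\frac{c_1}R\,T_jd_{\psi_0}=O(n^{-1}),\qquad\int zK(z)v_j(hz)\,dz=0. \tag{B.14}$$

Both $v_j$ and $f_j$ have bounded Lipschitz constants. Therefore (B.2), (B.13) and (B.14) give

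$$|v_j(w)|\le Ch,\qquad f_j(w)\ge cJ^{-1/2}\qquad(|w|\le h). \tag{B.15}$$

*Step 2: conditioning on the windows.* Let $\mathcal G_i$ record which of $W_{1i},\dots,W_{Ji}$ lie in $[-h,h]$, and their positions. Let $\mathcal G$ collect all the $\mathcal G_i$; its law does not depend on $g$. Let $a_i\in\mathbb R^{2J}$ have entries $K(Z_{ei})$ and $Z_{ei}K(Z_{ei})$. The SIMEX output is $(\mathcal G,\sum_ia_iY_i)$. Put $\nu_i=E\{\delta(X_i)\mid\mathcal G_i\}$.

For $e\ne e'$, one of $W_{ei}$ and $W_{e'i}$ contains an independent copy of $U$ that the other does not. Since $X$ and $U$ have bounded densities, the pair has a uniformly bounded joint density.

Suppose that dataset $e$ has level $j$, and that $W_{ei}=w$ is the only covariate of subject $i$ in the window. Then

$$\nu_i=\frac{v_j(w)+O(Jh)}{f_j(w)+O(Jh)}=O(J^{3/2}h),$$

where the $O(Jh)$ terms account for excluding the other covariates from the window. The probability that $W_{ei}$ and some other covariate of subject $i$ both lie in the window is $O(Jh^2)$, and $|\nu_i|\le1$ always.

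Thus each entry of $a_i\nu_i$ has second moment $O(J^3h^3+Jh^2)=O(Jh^2)$. By (B.14) its mean is $O(h/n)$. Independence over $i$ now gives

$$E\Big|\sum_ia_i\nu_i\Big|^2\le CnJ^2h^2. \tag{B.16}$$

*Step 3: the Gram matrix.* Let $\Gamma=\sum_ia_ia_i^{\mathsf T}$. By (B.15), the $2\times2$ diagonal blocks of $E\Gamma$ have eigenvalues at least $cnhJ^{-1/2}$. Its other entries are $O(nh^2)$, and every entry of $\Gamma$ has variance $O(nh)$. Hence the smallest eigenvalue of $\Gamma$ is at least

$$cnhJ^{-1/2}-O(Jnh^2)-O_p\{J(nh)^{1/2}\}.$$

By (B.13), this exceeds $c'nhJ^{-1/2}$ with probability tending to 1. On that event put $b_i=\sigma^{-1}\Gamma^{-1/2}a_i$. Then $\sum_i|b_i|^2=2J/\sigma^2$ and $\max_i|b_i|^2\le CJ^{3/2}/(nh)$. Together with (B.16), this yields

$$\Big|\sum_ib_i\nu_i\Big|^2=O_p(J^{5/2}h)=o_p(1),\qquad\sum_i|b_i|^3\le C\{J^{7/2}/(nh)\}^{1/2}=o(1). \tag{B.17}$$

*Step 4: comparing the two laws.* Under $g=\pm\delta$,

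$$\sum_ib_iY_i=\pm\sum_ib_i\nu_i\pm\sum_ib_i\xi_i+\mathcal N,$$

where $\xi_i=\delta(X_i)-\nu_i$ and $\mathcal N=\sum_ib_iV_i$. Given $\mathcal G$, the $\xi_i$ are independent, centred and bounded by 2. The vector $\mathcal N$ is standard normal and independent of them.

For any Borel set $\mathcal A$, the function $y\mapsto P(y+\mathcal N\in\mathcal A)$ has first and third derivatives in any unit direction bounded by an absolute constant. Following Lindeberg's method, replace $b_i\xi_i$ by $-b_i\xi_i$ one index at a time. Their first two conditional moments agree, so each replacement changes the probability of $\mathcal A$ by at most $C|b_i|^3$.

The conditional total variation distance between the two laws is therefore at most

$$C\Big|\sum_ib_i\nu_i\Big|+C\sum_i|b_i|^3,$$

which is $o_p(1)$ by (B.17). That distance is also bounded by 1. Averaging over $\mathcal G$ shows that the two SIMEX outputs have total variation distance $o(1)$. ∎
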